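# Oracle Regions in Elastic Net Subspace Clustering: A Sharp Speed Limit and Arbitrary Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic net subspace clustering (EnSC) uses a parameter $\lambda$ to mix $\ell_1$ and $\ell_2$ regularization. Raising $\lambda$ is expected to shrink the oracle region of each point, removing false connections at the expense of connectivity. You, Li, Robinson and Vidal supported this picture with a monotone bound on the region, and gave one numerical example in which the region itself is not monotone. This paper determines how much monotonicity is true. The size of the region is always monotone on subspaces of dimension at most two, and can oscillate arbitrarily from dimension three on. On a compact range of $\lambda$, it changes at speed $O(\sqrt\gamma)$ for all data, where $\gamma$ is the data-fidelity weight. Up to a constant, this is the only restriction: every profile with Lipschitz constant $c\sqrt\gamma$ is realized, to any accuracy, in dimension four. We also show that the values of $\lambda$ giving a subspace-preserving affinity, and those giving connected clusters, can be prescribed independently. In particular, the trade-off can run backwards on three disjoint subspaces whose inradii are arbitrarily close to one.

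## 1. Introduction

Images of faces and trajectories of moving objects often lie near several low-dimensional subspaces, one per class. *Subspace clustering* seeks to recover the classes from unlabeled points. A common approach writes every point as a combination of the others and clusters the graph of coefficients. This graph should be *subspace preserving* (no edge joins different subspaces), and each of its clusters should be *connected*.

**Prior Work.** Regularizing with the $\ell_1$ norm preserves subspaces under mild conditions [2, 3], but can disconnect a cluster in dimension four [4]. Regularizing with the $\ell_2$ norm gives dense graphs, with guarantees for independent subspaces [5]. You et al. [1] analyzed the elastic net [6], which puts weight $\lambda$ on the first penalty and $1-\lambda$ on the second. They showed that a point selects exactly the points in a pair of spherical caps, its *oracle region*, and bounded the size of this region by a decreasing function of $\lambda$. Their Remark 3.1 gives four points in $\mathbb R^3$ for which the region grows between $\lambda=0.88$ and $\lambda=0.95$. It leaves open how large and how frequent such reversals can be, and whether they affect the graph.

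Related irregularities are known elsewhere. Regularization paths can have exponentially many pieces [7, 8], and tuning the lasso by validation is NP-hard [9]. Regularization can increase degrees of freedom [10], and supports in quadratically regularized transport need not be nested [11]. These results do not describe the possible evolutions of an oracle region.

**Paper Contributions.** We study the whole path in $\lambda$, with $\gamma$ fixed as in [1, Remark 3.1].

1. We prove monotonicity in dimension two. In every dimension, we prove a corrected monotonicity law and a speed limit of order $\sqrt\gamma$.
2. We prove a converse: in dimension four, the region can follow any profile that stays within a constant fraction of this limit. Arbitrary oscillation already occurs in dimension three.
3. We construct datasets on which subspace preservation and connectivity hold and fail on prescribed sets of $\lambda$. We also show that searching for a subspace-preserving $\lambda$ takes $\Theta(\sqrt\gamma)$ trials when one with constant margin exists.

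## 2. Elastic Net: Geometry of the Mixing Path

Let $b$ and the columns $a_j$ of $A\in\mathbb R^{D\times N}$ be unit vectors. For $\gamma>0$ and $\lambda\in(0,1)$, let $c^*$ minimize

$$\lambda\|c\|_1+\frac{1-\lambda}{2}\|c\|^2+\frac\gamma2\|b-Ac\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. Following [1], the *oracle point* is $\delta=\gamma(b-Ac^*)$. The *oracle region* consists of the unit vectors $v$ with $|\langle v,\delta\rangle|>\lambda$.

**Definition 2.1 (Oracle Profile).** The oracle profile of $(b,A)$ is $\rho(\lambda):=\lambda/\|\delta\|$.

When $\rho<1$, the region is a pair of caps of angular radius $\arccos\rho$. The expected behavior is therefore that $\rho$ increases with $\lambda$.

We use the variables

$$s=\frac{1-\lambda}{\lambda},\qquad q=\frac{1-\lambda}{\gamma},\qquad \nu=\frac\delta\lambda,$$

so that $\rho=1/\|\nu\|$. Write $\mathcal T_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ and $\mathcal T=\mathcal T_1$. A vector $c$ is optimal if and only if $(1-\lambda)c=\mathcal T_\lambda(\gamma A^\top(b-Ac))$ [1, Lemma A.1]. In our variables, this reads

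$$q\nu+\sum_j\mathcal T(\langle a_j,\nu\rangle)\,a_j=sb,\qquad c_j^*=\frac{\mathcal T(\langle a_j,\nu\rangle)}{s}.\tag{1}$$

The left side of the first equation is strongly monotone in $\nu$, so its solution is unique. Adding columns with $|\langle a_j,\nu\rangle|\le1$ does not change it. These facts hold for columns of any norm.

### 2.1. Monotonicity and a speed limit

**Theorem 2.1.** *If $b$ and the columns of $A$ lie in a subspace of dimension at most two, then $\rho$ is strictly increasing on $(0,1)$ for every $\gamma>0$.*

The example in [1] thus has the smallest possible dimension. In general, monotonicity holds after a correction that does not depend on the data. Define

$$\xi(\lambda):=\sqrt{\gamma(1-\lambda)/\lambda}+\ln(1/\lambda).$$

**Theorem 2.2.** *For all $b$, $A$ and $\gamma$, the function*

$$\rho(\lambda)\,\exp\!\big(-\sqrt{\gamma(1-\lambda)/\lambda}\,\big)$$

*is nondecreasing. Moreover, $\ln\rho$ and $\delta/\|\delta\|$ are $1$-Lipschitz functions of $\xi$.*

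For $\gamma\ge1$ and $\lambda$ in a compact interval, the profile and the center of the region therefore move at speed $O(\sqrt\gamma)$. The constant does not involve $D$, $N$ or the conditioning of $A$.

### 2.2. Prescribing the oracle profile

The *inradius* of $A$ is the radius of the largest ball in $\operatorname{conv}\{\pm a_j\}$. It is close to one when the columns cover the sphere well. Our first main result is a converse to Theorem 2.2.

**Theorem 2.3.** *Fix a compact interval $I\subset(0,1)$ and numbers $0<r<\rho_-\le\rho_+<1$. There are $c,\gamma_0>0$ with the following property. Let $\gamma\ge\gamma_0$, and let $f:I\to[\rho_-,\rho_+]$ be any $c\sqrt\gamma$-Lipschitz function. For every finite $\Lambda\subset I$ and $\varepsilon>0$, there are $b\in\mathbb R^4$ and $A\in\mathbb R^{4\times N}$, with inradius at least $r$, such that*

$$\rho=f\ \text{ on }\Lambda,\qquad |\rho-f|<\varepsilon\ \text{ on }I.$$

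Among functions from $I$ to $[\rho_-,\rho_+]$, the uniform limits of oracle profiles therefore include all $c\sqrt\gamma$-Lipschitz functions, and include only $C\sqrt\gamma$-Lipschitz functions for a constant $C$.

Theorem 3.1 of [1] gives $\rho\ge r^2/(r+s)$ for data of inradius $r$, a bound that increases to $r$ as $\lambda\to1$. Theorem 2.3 shows that, above the level $r$, no assumption of large inradius can turn this monotone bound into a monotone profile.

The scale $\sqrt\gamma$ has a simple explanation. Equation (1) is the stationarity condition of a convex function whose curvature in some directions is only $q\approx1/\gamma$. A unit move in such a direction costs about $1/\gamma$, while adapting to a change $\Delta$ in $\lambda$ can gain about $\Delta^2$. Appendix B turns this balance into an exact construction.

Without a rate, three dimensions suffice.

**Theorem 2.4.** *Let $\lambda_1,\dots,\lambda_m\in(0,1)$ be distinct, let $\rho_1,\dots,\rho_m\in(0,1)$, and let $\varepsilon>0$. There are $b\in\mathbb R^3$ and $A\in\mathbb R^{3\times N}$ such that $|\rho(\lambda_i)-\rho_i|<\varepsilon$ for all $i$ and all sufficiently large $\gamma$.*

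## 3. Elastic Net Subspace Clustering (EnSC)

Let the columns $x_j$ of $X$ be unit vectors drawn from subspaces $\mathcal S_\ell$. EnSC solves the elastic net for each $b=x_j$, using all other points as the dictionary. Two points are joined if either has a nonzero coefficient on the other. A *cluster* is the subgraph induced by the points of one subspace.

For $x_j\in\mathcal S_\ell$, let $X^\ell_{-j}$ collect the other points of $\mathcal S_\ell$, and let $r_j$ be its inradius within $\mathcal S_\ell$.

### 3.1. Prescribing subspace preservation and connectivity

Our second main result concerns the entire graph, on entire ranges of $\lambda$.

**Theorem 3.1.** *Fix a compact interval $I\subset(0,1)$ and $r\in(0,1)$. There are $\gamma_0$ and three four-dimensional subspaces of $\mathbb R^9$, any two meeting only at the origin, with the following property. Let $\gamma\ge\gamma_0$, and let $P_0,P_1,C_0,C_1\subset I$ be closed sets with $P_0\cap P_1=C_0\cap C_1=\emptyset$. Then there is a dataset on these subspaces, with $r_j\ge r$ for all $j$, such that:*

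1. *for $\lambda\in P_1$, the graph is subspace preserving;*
2. *for $\lambda\in P_0$, some representation has more than half of its $\ell_1$ norm on the wrong subspaces;*
3. *for $\lambda\in C_1$, all three clusters are connected;*
4. *for $\lambda\in C_0$, one cluster has two components, each with at least a third of its points.*

For example, take $P_1=C_0=[0.01,0.49]$ and $P_0=C_1=[0.51,0.99]$. Favoring $\ell_2$ then gives a subspace-preserving graph with a split cluster. Favoring $\ell_1$ gives connected clusters with false connections. This is the reverse of the intended trade-off.

### 3.2. Searching for a subspace-preserving solution

Let $\delta_j$ and $\rho_j$ be the oracle point and profile of $(x_j,X^\ell_{-j})$. Define the *margin*

$$m_j(\lambda):=\min\{\rho_j,1\}-\max_{x_k\notin\mathcal S_\ell}\frac{|\langle x_k,\delta_j\rangle|}{\|\delta_j\|}.$$

By [1, Lemma 3.1], the representation of $x_j$ is subspace preserving if and only if $m_j\ge0$. A *trial* chooses $\lambda\in I$ and learns whether this holds.

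**Theorem 3.2.** *Fix a compact interval $I\subset(0,1)$ of positive length, and let $\gamma\to\infty$.*

1. *The largest possible number of alternations between $m_j\ge1/4$ and $m_j\le-1/4$ on $I$ is $\Theta(\sqrt\gamma)$.*
2. *Suppose that $m_j\ge1/4$ somewhere in $I$. A data-independent grid of $O(\sqrt\gamma)$ trials finds a subspace-preserving $\lambda$. Every deterministic adaptive procedure that uses only trials needs $\Omega(\sqrt\gamma)$ of them in the worst case.*

In particular, bisection cannot replace grid search.

## 4. Conclusion

We characterized, up to a constant in the speed, how the size of an oracle region can depend on the mixing parameter. Monotonicity holds on planes, whereas from dimension four on only a speed limit of order $\sqrt\gamma$ remains. Neither subspace preservation nor connectivity obeys any ordering in $\lambda$.

These are worst-case results with unoptimized constants, and they do not contradict the trends that [1] observed on random data. We have not determined the largest possible number of oscillations, as a function of $\gamma$, in dimension exactly three.

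# Appendices

Appendix A proves the results that hold for all data. Appendix B constructs prescribed profiles, and Appendix C proves the results on EnSC. Appendix D compares our arguments with earlier work.

Throughout, we regard all quantities as functions of $s$, and a prime denotes $d/ds$. Note that $\lambda=1/(1+s)$, $0<q<1/\gamma$ and $q'=\lambda^2/\gamma$.

## A. Proof of the Monotonicity Results

### A.1. The derivative of the oracle point

Let $F(\nu)=\sum_j\mathcal T(\langle a_j,\nu\rangle)a_j$. Pairing (1) with $\nu$ gives

$$q\|\nu\|^2+\sum_j|\mathcal T(\langle a_j,\nu\rangle)|\,|\langle a_j,\nu\rangle|\le s\|\nu\|.\tag{A.1}$$

Thus $\|\nu\|\le s/q$, and $\nu\ne0$ by (1). Subtracting (1) at two parameters and using the monotonicity of $F$ gives

$$q_1\|\nu_1-\nu_2\|\le|s_1-s_2|+|q_1-q_2|\,\|\nu_2\|.$$

Hence $\nu$ is locally Lipschitz.

Let $S=\{j:|\langle a_j,\nu\rangle|>1\}$ and $M=A_SA_S^\top$. A Lipschitz function has zero derivative almost everywhere on each level set, so columns with $|\langle a_j,\nu\rangle|=1$ can be ignored when differentiating (1). We obtain $(M+qI)\nu'=b-q'\nu$ almost everywhere. Since $b=Ac^*+\lambda\nu/\gamma$,

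$$\nu'=(M+qI)^{-1}A_Sc_S^*+\lambda q(M+qI)^{-1}\nu.\tag{A.2}$$

The second term has norm at most $\lambda\|\nu\|$, and its inner product with $\nu$ is positive.

### A.2. Proof of Theorem 2.1

We may work in $\mathbb R^2$. Since $Ac^*=F(\nu)/s$, it suffices to show that $\nu^\top(M+qI)^{-1}F(\nu)\ge0$. Indeed, (A.2) then shows that $\|\nu\|$ increases strictly with $s$.

In the plane,

$$(M+qI)^{-1}=\frac{qI+\operatorname{adj}M}{\det(M+qI)},\qquad \operatorname{adj}M=\sum_{k\in S}a_k^\perp(a_k^\perp)^\top,$$

where $a_k^\perp$ is $a_k$ rotated by a right angle. As $\langle\nu,F(\nu)\rangle\ge0$, only the term with $\operatorname{adj}M$ remains, and we may assume $S\ne\emptyset$.

After a rotation and sign changes, $\nu=(R,0)$ with $R=1/\cos\theta$, and $a_j=(\cos\phi_j,\sin\phi_j)$ with $|\phi_j|<\theta<\pi/2$ for $j\in S$. Put $w_j=\cos\phi_j-\cos\theta>0$, so that $F(\nu)=R\sum_{j\in S}w_ja_j$. With indices ranging over $S$,

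$$\begin{aligned}\nu^\top(\operatorname{adj}M)F(\nu)&=R^2\sum_{j,k}w_j\sin\phi_k\sin(\phi_k-\phi_j)\\&=R^2\sum_{j<k}w_jw_k\sin(\phi_k-\phi_j)\Big(\frac{\sin\phi_k}{w_k}-\frac{\sin\phi_j}{w_j}\Big).\end{aligned}$$

On $(-\theta,\theta)$, the function $\sin\phi/(\cos\phi-\cos\theta)$ has derivative $(1-\cos\phi\cos\theta)/(\cos\phi-\cos\theta)^2>0$. Since $|\phi_k-\phi_j|<\pi$, every term of the last sum is nonnegative. ∎

### A.3. Proof of Theorem 2.2

This proof uses only $\|a_j\|\le1$. For $j\in S$ we have $|\langle a_j,\nu\rangle|=1+s|c_j^*|$, so (A.1) gives $\|c^*\|+s\|c^*\|^2\le\|\nu\|$. If $c^*\ne0$, then $\|\nu\|\ge\max\{1,\|c^*\|\}$, and hence

$$\|\nu\|^2\ge\|\nu\|\,\|c^*\|+s\|\nu\|\,\|c^*\|^2\ge(1+s)\|c^*\|^2.$$

Thus $\|c^*\|\le\sqrt\lambda\,\|\nu\|$ in all cases.

The singular values of $(M+qI)^{-1}A_S$ have the form $\sigma/(\sigma^2+q)\le1/(2\sqrt q)$. The first term of (A.2) therefore has norm at most $\frac12\sqrt{\gamma/s}\,\|\nu\|$. It follows that

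$$(\ln\|\nu\|)'\ge-(\sqrt{\gamma s})',\qquad \frac{\|\nu'\|}{\|\nu\|}\le\frac12\sqrt{\frac\gamma s}+\frac1{1+s}=\xi'.$$

The first inequality says that $\|\nu\|e^{\sqrt{\gamma s}}$ is nondecreasing in $s$, which is the monotonicity claim. The second gives the Lipschitz claims, because $\|\nu'\|/\|\nu\|$ bounds the derivatives of both $\ln\|\nu\|$ and $\nu/\|\nu\|$. ∎

## B. Proof of the Interpolation Results

### B.1. Padding

The following observation lets us use columns of norm less than one.

**Lemma B.1.** *Suppose that $b=(\bar b,0)$ and $a_j=(u_j,w_j)$, and that $\sum_{j:u_j=u}w_j=0$ for every $u$. If $\bar\nu$ solves (1) for $\bar b$ and the columns $u_j$, then $(\bar\nu,0)$ solves (1) for $b$ and the columns $a_j$.*

*Proof.* Columns with the same first block receive the same coefficient, so their second blocks cancel. ∎

In particular, an even number of copies of a vector $u$ with $\|u\|\le1$ can be replaced by equally many copies of the two unit vectors $(u,\pm\sqrt{1-\|u\|^2})$.

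### B.2. A curve of prescribed norm

We first construct the curve $p(s)$ that $\nu(s)$ will follow. A fixed column $a_0$, repeated $K$ times, supplies part of the sum in (1). The remainder $g(s)$ will come from columns that are active only near the parameter $s$. Property (iv) below is what makes this possible.

**Lemma B.2.** *Fix $J=[s_-,s_+]\subset(0,\infty)$, numbers $0<r<\rho_-\le\rho_+<1$, and $\tau>0$ with $\arccos\rho_-+3\tau<\arccos r$. There are $\alpha\in(0,\tau)$, an integer $K>1+s_+/(\sec\alpha-1)$, and $\eta\in(0,1/2)$ with the following property.*

*Put $b=(1,0,0)$ and $a_0=(\cos\alpha,\sin\alpha,0)$. For every $\gamma\ge\eta^{-2}$ and every $\eta\sqrt\gamma$-Lipschitz $f:J\to[\rho_-,\rho_+]$, there is a Lipschitz curve $p:J\to\mathbb R^3$ such that*

$$t:=\langle a_0,p\rangle-1,\qquad g:=sb-qp-Kta_0,\qquad \hat g:=g/\langle g,p\rangle$$

*satisfy:*

- *(i) $\|p\|=1/f$, and $p$ is within angle $\tau$ of $(f,0,\sqrt{1-f^2})$;*
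- *(ii) $t>0$, $\|g\|>4Kt$ and $\langle g,p\rangle>0$;*
- *(iii) $\|\hat g\|<\cos(\alpha/2)$ and $|\langle\hat g,a_0\rangle|<\cos\alpha$;*
- *(iv) $0<\langle\hat g(s),p(u)\rangle<1$ whenever $u\ne s$;*
- *(v) there is a finite set $Z$ of unit vectors in $\mathbb R^4$, with inradius greater than $r$, such that $|\langle z,(p(s),0)\rangle|<1$ and $|\langle z,(a_0,0)\rangle|<\cos\alpha$ for all $z\in Z$ and $s\in J$.*

*Proof.* Let $n=f^{-2}$. Choose $\alpha<\tau$ so small that $\sec\alpha<1/\rho_+$ and

$$p_0:=(\sec\alpha,\,0,\,\sqrt{n-\sec^2\alpha})$$

is within angle $\tau/2$ of $(1,0,\sqrt{n-1})$ for all $n\in[\rho_+^{-2},\rho_-^{-2}]$. Fix $K$ as in the statement.

For small $t_0,\eta>0$, define $t>0$ and $p=(h,y,x)$ by

$$Kt(s)^2=Kt_0^2+\eta s^2-\int_{s_-}^s qn'\,d\sigma,\tag{B.1}$$

$$h=\sec\alpha+\eta s,\qquad y=\frac{t-\eta s\cos\alpha}{\sin\alpha},\qquad x=\sqrt{n-h^2-y^2}.$$

Then $\|p\|^2=n$ and $\langle a_0,p\rangle=1+t$, as required.

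We have $|n'|\le2\rho_-^{-3}\eta\sqrt\gamma$. Since $\gamma^{-1/2}\le\eta$, this gives $|qn'|\le2\rho_-^{-3}\eta^2$. Hence $t\to t_0$ as $\eta\to0$, uniformly in $s$, $f$ and $\gamma\ge\eta^{-2}$. Letting $t_0\to0$ afterwards, we obtain the uniform limits

$$p-p_0\to0,\qquad g-sb\to0,\qquad \hat g\to(\cos\alpha)b.$$

We can therefore fix $t_0$ so that, for all small $\eta$, the functions $t$ and $x$ are well defined and bounded away from zero, and (i), (ii), (iii) and the lower bound in (iv) hold.

*The upper bound in (iv).* Let $C$ denote constants independent of $\eta$, $\gamma$ and $f$. From $Ktt'=\eta s-qn'/2$ and $xx'=n'/2-hh'-yy'$, we get

$$|t'|\le C\eta,\qquad \|p'\|\le C\eta\sqrt\gamma.\tag{B.2}$$

Let $\Delta$ denote the value at $u$ minus the value at $s$. Expanding the squares gives

$$\langle g(s),\Delta p\rangle=s\,\Delta h-\frac{q(s)}2\Delta n-\frac K2\Delta(t^2)+\frac{q(s)}2\|\Delta p\|^2+\frac K2(\Delta t)^2.$$

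Substituting $\Delta h=\eta(u-s)$ and (B.1), the first-order terms cancel:

$$\langle g(s),\Delta p\rangle=-\frac\eta2(u-s)^2+\frac12\int_s^u\big(q(\sigma)-q(s)\big)n'(\sigma)\,d\sigma+\frac{q(s)}2\|\Delta p\|^2+\frac K2(\Delta t)^2.$$

The integral is at most $C\eta\gamma^{-1/2}(u-s)^2\le C\eta^2(u-s)^2$, because $|q'|\le1/\gamma$. The last two terms obey the same bound, by (B.2) and $q\le1/\gamma$. Thus

$$\langle g(s),p(u)-p(s)\rangle\le-(\eta/2-C\eta^2)(u-s)^2.$$

Fixing $\eta$ small enough proves (iv).

*Property (v).* Let $\theta=\arccos\rho_-$ and $e=(\cos\theta,0,\sin\theta,0)$. The cap $\{v:\langle v,(p(s),0)\rangle\ge1\}$ has radius $\arccos f(s)$. By (i), its center is within $\theta-\arccos f(s)+\tau$ of $e$, so the whole cap is within $\theta+\tau$ of $e$. The cap $\{v:\langle v,(a_0,0)\rangle\ge\cos\alpha\}$ is within $\theta+2\alpha$ of $e$.

These caps and their antipodes therefore miss the band of unit vectors at angle at least $\theta+2\tau$ from both $e$ and $-e$. Let $Z$ be a finite $\tau$-net of this band. Every unit vector is within $\theta+3\tau$ of $Z$, so the support function of $\operatorname{conv}(\pm Z)$ is at least $\cos(\theta+3\tau)>r$ on the unit sphere. ∎

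### B.3. Proof of Theorem 2.3

**Lemma B.3.** *In the setting of Lemma B.2, let $\omega>0$, and let $\{s_i\}$ be a sufficiently dense finite subset of $J$. For positive integers $W_i$, define $\epsilon_i>0$ by*

$$W_i\epsilon_i(1+\epsilon_i)=\langle g(s_i),p(s_i)\rangle.$$

*Take $K$ copies of $a_0$ and $W_i$ copies of $(1+\epsilon_i)\hat g(s_i)$ as columns. If all $W_i$ are large enough, then the columns have norm at most one, and the solution of (1) satisfies $\nu(s_i)=p(s_i)$ and $\|\nu-p\|<\omega$ on $J$.*

*Proof.* We have $\epsilon_i\to0$ as $W_i\to\infty$, so (iii) gives the norm bound. By (iv), the columns with index $k\ne i$ are inactive at $p(s_i)$ when $W_k$ is large. The columns with index $i$ have inner product $1+\epsilon_i$ with $p(s_i)$. Their total contribution to (1) is

$$W_i\epsilon_i(1+\epsilon_i)\hat g(s_i)=g(s_i).$$

The copies of $a_0$ contribute $Kt(s_i)a_0$. By the definition of $g$, the vector $p(s_i)$ solves (1).

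By Section A.3, $\nu$ is then Lipschitz on $J$, with a constant independent of the grid and of the $W_i$. Since $p$ is also Lipschitz, a dense enough grid gives $\|\nu-p\|<\omega$. ∎

To prove Theorem 2.3, let $J$ be the image of $I$, and take $c=\eta$ and $\gamma_0=\eta^{-2}$. Since $|d\lambda/ds|\le1$, the function $f$ is also $\eta\sqrt\gamma$-Lipschitz in $s$.

Apply Lemma B.3 with even $W_i$ and a grid containing the image of $\Lambda$. Pad the columns to unit vectors in $\mathbb R^4$, and add $Z$. For small $\omega$, the points of $Z$ are inactive throughout $J$ by (v), and $|\rho-f|<\varepsilon$. On the grid, $\rho=1/\|p\|=f$. ∎

### B.4. Proof of Theorem 2.4

Order the parameters so that $0=s_0<s_1<\dots<s_m$, and put $x_i=\sqrt{\rho_i^{-2}-1}$. Fix $0<\kappa<\min\{1,\varepsilon\}$. Choose $Y>0$ with $Y(1+\max_ix_i)<\min_i(s_i-s_{i-1})$, and set

$$u_k^\pm=s_k\pm Yx_k>0,\qquad \ell_k^\pm(H,x)=H\pm Yx-u_k^\pm,$$

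$$\Phi(H,x)=\sum_kw_k\big[(\ell_k^+)_+-(\ell_k^-)_+\big].$$

At $(s_i,x_i\pm\kappa)$, the terms with $k>i$ vanish, and the $i$-th term equals $\pm w_iY\kappa$. We can therefore choose positive even integers $w_1,\dots,w_m$ in turn so that $\pm\Phi(s_i,x_i\pm\kappa)>0$. By continuity, there is $\zeta\in(0,s_1)$ such that $\pm\Phi(H,x_i\pm\kappa)>0$ whenever $|H-s_i|\le\zeta$.

Let $1/\epsilon$ be a large integer. In $\mathbb R^2$, take as columns $1/\epsilon$ copies of $b=(1,0)$ and $w_k$ copies of each vector

$$\frac{(1,\pm\epsilon Y)}{1+\epsilon u_k^\pm}.$$

For small $\epsilon$, these vectors have norm less than one. Their inner products with $\nu=(1+\epsilon H,x)$ are $1+\epsilon\ell_k^\pm/(1+\epsilon u_k^\pm)$.

For $\gamma\ge\epsilon^{-3}$, uniformly on the rectangle $|H-s_i|\le\zeta$, $|x-x_i|\le\kappa$, we thus have

$$q\nu+F(\nu)-s_ib=\Big(H-s_i+O(\epsilon),\ \ \epsilon^2Y\big(\Phi(H,x)+O(\epsilon)\big)\Big).$$

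For small $\epsilon$, each coordinate takes opposite signs on the corresponding pair of opposite sides. By the Poincaré–Miranda theorem, a continuous map with this property has a zero in the rectangle.

This zero is the solution of (1). Its norm is at least one and is within $\kappa+O(\epsilon)$ of $\sqrt{1+x_i^2}=1/\rho_i$. Hence $|\rho(\lambda_i)-\rho_i|<\varepsilon$ for small $\epsilon$. Padding to $\mathbb R^3$ finishes the proof. ∎

## C. Proof of the Results on EnSC

### C.1. Wires

Changing the sign of a data point does not change the graph, so we may view points in projective space. There, an oracle region is a ball.

A *wire* is an embedded tree whose edges are smooth regular arcs and whose internal vertices have degree three, with angles of $120^\circ$. A *subdivision* is a finite set of points on it, called *nodes*, that includes all vertices. The geodesic midpoint of two adjacent nodes is their *bridge*.

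**Lemma C.1.** *Given finitely many disjoint wires, every sufficiently fine subdivision has the following property. If $u,v$ are adjacent nodes, then the closed ball with diameter $uv$ contains no node or bridge other than $u$, $v$ and their bridge.*

*Proof.* Choose $\ell>0$ so that, along any simple path of length at most $3\ell$ in a wire, lifted to the sphere, any two unit velocities make an angle less than $70^\circ$.

Let $n$ be the unit tangent at $v$ of the geodesic from $u$ to $v$. The ball lies in $\{\langle\cdot,n\rangle\le0\}$. For a fine subdivision, $n$ is within $10^\circ$ of the velocity with which the wire reaches $v$ from $u$. Hence $\langle\cdot,n\rangle$ increases strictly from zero along each simple path of length at most $2\ell$ that leaves $v$ away from $u$.

This excludes the nodes after $v$ on such paths. It also excludes their bridges, which are normalized sums of adjacent nodes. The same argument applies at $u$. By compactness, all remaining nodes and bridges stay a fixed distance from $u$ and $v$, whereas the radius of the ball tends to zero with the mesh. ∎

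### C.2. Proof of Theorem 3.1

We build a graph in which only the representation of one point $b$ changes its support with $\lambda$.

Identify the four given sets with their images in $J$. Choose $d>0$ with $2d$ smaller than both $\operatorname{dist}(P_0,P_1)$ and $\operatorname{dist}(C_0,C_1)$, where the distance to an empty set is infinite. Apply Lemma B.2 to the constant function $f=(1+r)/2$, and set $\gamma_0=\eta^{-2}$.

**The subspaces.** Let $(\phi_1,\phi_2,\phi_3)=(0,\alpha/2,-\alpha/2)$, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Define $\mathcal S_k$ as the image of the isometry

$$E_k:\mathbb R^3\times\mathbb R\to\mathbb R^9,\qquad E_k(v,w)=(v\cos\phi_k,\ v\sin\phi_k,\ we_k).$$

If $E_k(v,w)=E_l(\tilde v,\tilde w)$ with $k\ne l$, then the last block gives $w=\tilde w=0$, and the first two give $v=\tilde v=0$. So the subspaces meet only at the origin. We regard $b$ and $a_0$ as points of $\mathcal S_1$ by appending zeros.

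**The tolerance and the grid.** Let $B\subset\mathbb R^3$ be the closed $\omega$-neighborhood of $p(J)$. By (ii), (iv), (v) and compactness, we can choose $\omega>0$ such that

$$t>\omega,\qquad \|g\|-(K+1)\omega>3K(t+\omega),\tag{C.1}$$

$$\langle\hat g(u),p(s)\rangle<1-2\omega\quad\text{whenever }|u-s|\ge d,\tag{C.2}$$

and $|\langle z,(\nu,0)\rangle|<1$ for all $z\in Z$ and $\nu\in B$. Fix a grid $\{s_i\}$ that is dense enough for Lemma B.3, and write $\hat g_i=\hat g(s_i)$.

**The terminals.** By (iii), the unit vectors

$$T_{ik}^\pm=E_k\Big(\frac{\hat g_i}{\cos\phi_k},\ \pm\sqrt{1-\frac{\|\hat g_i\|^2}{\cos^2\phi_k}}\Big)$$

are well defined and have first block $\hat g_i$. By (iii) and (iv), they are distinct in projective space.

Group $i$ always contains $T_{i1}^\pm$. If $\operatorname{dist}(s_i,P_0)<d$, it also contains $T_{i2}^\pm$ and $T_{i3}^\pm$, and we call it *mixed*. Members of groups are called *terminals*. In each group, the second and third blocks sum to zero.

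**The wires.** Define the symmetric convex sets

$$Q_0=\{u\in\mathbb R^3:|\langle u,\nu\rangle|\le1\text{ for all }\nu\in B\},\qquad Q=\operatorname{conv}\big(Q_0\cup\{\pm\hat g_i\}_i\big).$$

Let $\Omega_k$ consist of the unit vectors of $\mathcal S_k$ whose first block $u$ lies in the interior of $Q$ and satisfies $|\langle u,a_0\rangle|<\cos\alpha$.

The set $\Omega_k$ is open in the sphere of $\mathcal S_k$ and contains $E_kZ$. It is connected in projective space, since shrinking the first block joins each of its points to a pole $\pm E_k(0,1)$. It contains no terminal, because $\langle\cdot,p(s_i)\rangle\le1$ on $Q$, with equality at $\hat g_i$. However, the geodesic from a terminal toward the nearer pole enters $\Omega_k$ immediately.

Mark all terminals and all points of the sets $E_kZ$, together with two further points of $\Omega_1$. Divide the marked points into four classes:

- $V$ consists of the two further points and the terminals $T_{i1}^-$ with $\operatorname{dist}(s_i,C_1)<d$.
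- $U$ consists of all other marked points of $\mathcal S_1$.
- The marked points of $\mathcal S_2$ and those of $\mathcal S_3$ form one class each.

Attach disjoint short geodesic segments to the marked points, using the direction just described at terminals. Within each $\Omega_k$, join the segments of each class into a wire whose leaves are the points of that class. The wires can be chosen disjoint, since finitely many smooth arcs do not disconnect a connected three-manifold. They avoid $a_0$ and $b$, because all their points satisfy $|\langle\cdot,a_0\rangle|<\cos\alpha$.

Subdivide finely enough that Lemma C.1 applies, its balls have radius less than $\pi/3$ and avoid $a_0$ and $b$, and every bridge lies in its set $\Omega_k$. The last requirement can be met because the wires are geodesic near the terminals and otherwise lie in compact subsets of the $\Omega_k$. Refine further so that the wires of $U$ and $V$ have equally many nodes.

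**The dataset.** Take one copy of $b$, $K$ copies of $a_0$, $W$ copies of every node, and one copy of every bridge. Group $i$ then supplies $W_i\in\{2W,6W\}$ points.

Finally, replace $\hat g_i$ by $(1+\epsilon_i)\hat g_i$ in the terminals, with $\epsilon_i$ as in Lemma B.3, and move the adjacent bridges to the new midpoints. These displacements tend to zero as $W\to\infty$, so the finitely many strict conditions above persist for large $W$. Every $X^k_{-j}$ contains $E_kZ$ up to signs, so $r_j>r$.

We now solve (1) for every data point. All statements hold for large $W$, uniformly in $s\in J$. We use that $s/q=\gamma/\lambda>2$.

*A copy of $a_0$.* Using only the other copies, the solution is $\kappa a_0$ with $\kappa=(s+K-1)/(q+K-1)$. The choice of $K$ gives $1<\kappa<\sec\alpha$. Every other point satisfies $|\langle\cdot,a_0\rangle|\le\cos\alpha$ and is inactive.

*A copy of a node $v$.* Similarly, the solution is $\kappa v$ with $\kappa=(s+W-1)/(q+W-1)\to1$. Only copies of $v$ are active.

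*The bridge $w$ of nodes $u,v$.* Choose signs so that $u$ and $v$ are at angle $\psi<\pi/3$ from $w$. Using only their copies, the solution is $\kappa w$, where

$$\kappa=\frac{s+2W\cos\psi}{q+2W\cos^2\psi}.$$

Here $\kappa\cos\psi>1$, since $s\cos\psi>q$. Moreover $\kappa\to\sec\psi$, so the oracle region shrinks to the closed ball with diameter $uv$. That ball contains no other dictionary point. Hence $w$ selects exactly the copies of $u$ and $v$.

These edges make each wire connected, and none of them leaves a wire.

*The point $b$.* First use only the copies of $a_0$ and of the terminals. By Lemmas B.1 and B.3, the solution is $(\nu,0,0)$ with $\|\nu-p\|<\omega$. Inequality (A.1) gives $|\langle\hat g_i,\nu\rangle|\le1+O(1/W)$. Since $\nu\in B$, we have $|\langle u,\nu\rangle|\le1+O(1/W)$ for all $u\in Q$.

The first blocks of all other nodes and bridges lie in $\beta Q$ for a fixed $\beta<1$. These points are therefore inactive, and $(\nu,0,0)$ is the solution for the full dataset.

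By (C.1), the copies of $a_0$ are active, with total coefficient at most $K(t+\omega)/s$. All points of a group have the same coefficient. By (1) and (C.1), the total absolute coefficient of the groups is at least

$$\frac1s\big\|sb-q\nu-K(\langle a_0,\nu\rangle-1)a_0\big\|\ge\frac{\|g\|-(K+1)\omega}{s}>\frac{3K(t+\omega)}{s}.$$

So the groups carry more than $3/4$ of the $\ell_1$ norm. In particular, some group is active. By (C.2), every active group satisfies $|s_i-s|<d$.

**The four claims.**

1. If $s\in P_1$, no active group is mixed. The graph is subspace preserving.
2. If $s\in P_0$, every active group is mixed. The wrong subspaces receive more than $\frac23\cdot\frac34=\frac12$ of the $\ell_1$ norm of the representation of $b$.
3. If $s\in C_1$, an active group has $T_{i1}^+\in U$ and $T_{i1}^-\in V$. Thus $b$ joins these two wires and the copies of $a_0$. Each of the other clusters is a single wire.
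4. If $s\in C_0$, no active terminal belongs to $V$. The first cluster has two components, whose sizes differ by $K+1$. For large $W$, each holds at least a third of the cluster. ∎

**Remark C.1.** Repeated points are not essential. The four claims follow from strict inequalities on compact sets of parameters, and the solution of (1) is continuous in the data. The copies can therefore be replaced by distinct nearby points in the same subspaces.

### C.3. Proof of Theorem 3.2

**Upper bounds.** By Theorem 2.2, each of the two terms defining $m_j$ is $1$-Lipschitz in $\xi$. The interval $\xi(I)$ has length $O(\sqrt\gamma)$, and each alternation uses at least $1/4$ of this length. If $m_j\ge1/4$ somewhere, then a grid with spacing at most $1/8$ in $\xi$ contains a point where $m_j\ge0$.

**Lower bounds.** Use the construction for Theorem 2.3 with $r=0.1$, $[\rho_-,\rho_+]=[0.3,0.9]$ and $\tau=0.01$. Embed it in $\mathbb R^4\times\{0\}\subset\mathbb R^5$, and let $x_j=b$. Add a second subspace, the line through the data point $(0,0,0.8,0,0.6)$. By Lemma B.2(i),

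$$\big|m_j-\big(f-0.8\sqrt{1-f^2}\big)\big|\le0.01\quad\text{on }\Lambda.$$

At points of $\Lambda$, we thus have $m_j>1/4$ where $f=0.9$, and $m_j<-1/4$ where $f=0.3$.

Let $f$ alternate linearly between these two values at spacing $0.6/(c\sqrt\gamma)$, and let $\Lambda$ consist of its extrema. This gives $\Omega(\sqrt\gamma)$ alternations.

Now consider a deterministic procedure that makes at most $k$ trials, counting its output as a trial. Answer every trial negatively. Some $\lambda^*\in I$ is at distance at least $|I|/(2k+2)$ from all the tested values.

If this distance is at least $0.6/(c\sqrt\gamma)$, take

$$f(\lambda)=\max\{0.3,\ 0.9-c\sqrt\gamma\,|\lambda-\lambda^*|\},$$

and let $\Lambda$ consist of $\lambda^*$ and the tested values. The resulting dataset agrees with every answer and has $m_j(\lambda^*)>1/4$, so the procedure fails on it. Hence $k=\Omega(\sqrt\gamma)$. ∎

## D. Relation with Prior Work

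The oracle point, the oracle region and the criterion for subspace preservation are from [1], whose Remark 3.1 prompted this paper. The optimality condition behind (1) also appears in Jin et al. [12], who prove local Lipschitz dependence of the noiseless solution on the mixing weight. Balcan et al. [13] describe the piecewise structure of the elastic net in its two parameters. Ndiaye et al. [14] bound the size of grids that control the duality gap and the validation error. Theorems 2.2 and 3.2 instead concern the oracle region and the margin, with bounds that are independent of the data and optimal in their dependence on $\gamma$.

Three earlier ideas are close to ours.

1. González-Sanz et al. [11] find a size threshold for monotonicity of supports in quadratically regularized transport. Theorems 2.1 and 2.4 give an analogous threshold for oracle profiles. Theorem 2.3 goes on to describe which profiles occur.
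2. Prescribing a path and then interpolating a convex objective is the strategy of Bolte and Pauwels [15], who use it to obtain a Tikhonov path of infinite length. They may choose the convex function freely. Here the objective must be an elastic net with unit columns, and the rate must match Theorem 2.2.
3. Nasihatkon and Hartley [4] used empty spherical caps to study connectivity under $\ell_1$ regularization. The empty-ball condition in Lemma C.1 is the one that defines the Gabriel graph [16].

## References

[1] C. You, C.-G. Li, D. P. Robinson, and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016. arXiv:1605.02633.

[2] E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[3] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

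[4] B. Nasihatkon and R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[5] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan. Robust and efficient subspace segmentation via least squares regression. *ECCV*, 2012.

[6] H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *JRSS B*, 2005.

[7] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[8] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[9] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[10] S. Kaufman and S. Rosset. When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika*, 2014.

[11] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito. Monotonicity in quadratically regularized linear programs. arXiv:2408.07871.

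[12] B. Jin, D. Lorenz, and S. Schiffler. Elastic-net regularization: Error estimates and active set methods. *Inverse Problems*, 2009.

[13] M.-F. Balcan, M. Khodak, D. Sharma, and A. Talwalkar. Provably tuning the ElasticNet across instances. *NeurIPS*, 2022.

[14] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[15] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.

[16] K. R. Gabriel and R. R. Sokal. A new statistical approach to geographic variation analysis. *Systematic Zoology*, 1969.
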